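# Anytime-valid gated deployment for contextual bandits that keep drifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy confidence sequences let a practitioner monitor a contextual bandit log and deploy a candidate policy once it is seen to beat the incumbent. When the environment drifts, they certify the candidate's average lift over past rounds, yet a deployment earns only the lift of future rounds. We show that the future lift can also be certified, with no restriction on the size or speed of the drift, and we determine the cost. For a deployment lasting a geometric number of rounds with mean $1/r$, we construct a randomized stopping rule whose expected post-deployment lift is at least $-\alpha$ in every exogenous environment. The same rule is a level-$\alpha$ test about the past, and it allows adaptive logging and unbounded importance weights. On every stationary instance with positive lift and a fixed logging policy, it deploys after $(1+o(1))\log(1/\alpha)/\Gamma_r$ rounds. Here $\Gamma_r$ is the growth rate of the best off-policy bettor whose stake on the lift is capped at a fraction $r$ of her wealth. No rule with the same guarantee is faster. In particular, certifying the future is free to first order exactly when $r$ is at least the Kelly bet. For deployments of fixed length $m$, the cap is $2/m$ in the weak-signal limit.

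**Contents.** 1 Introduction · 2 Warmup: Gates for observed lifts · 3 Safe gates from contextual bandit data · 4 The optimal deployment delay · 5 Deployments of fixed length · 6 Summary & extensions · A Proofs of the main results

## 1 Introduction

In a contextual bandit, a logging policy sees a context $X_t$, draws an action $A_t$, and receives a reward $R_t$. The resulting log is often used to decide whether a candidate policy $\pi_1$ should replace an incumbent $\pi_2$. Karampatziakis et al. [9] proposed monitoring a confidence sequence (CS) for the difference in value, called the *lift*, and switching once it is certified to be positive. This is known as *gated deployment*. Waudby-Smith et al. [15] use it as their motivating example and also allow the environment to drift arbitrarily. Their CSs then cover the running average of past lifts.

Under drift, however, that average places no constraint on the rounds that follow deployment. This paper asks:

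> Can a gate certify the lift that it is going to earn, and how much longer must it wait to do so?

It can, and the wait has an exact description. Committing for $1/r$ rounds on average costs the same as being forbidden to bet more than a fraction $r$ of one's wealth on the lift.

### 1.1 Gated deployment, past lift, and future lift

Contexts lie in a standard Borel space, the action set $\mathcal A$ is finite, and rewards lie in $[0,1]$. Let $\mathcal H_t$ be generated by the first $t$ rounds. The logging policy $h_t$ is known, strictly positive, and $\mathcal H_{t-1}$-measurable.

As in [15, Eq. (1)], every environment is *exogenous*. The law of $X_t$, and that of $R_t$ given $(X_t,A_t)$, may depend in any way on $t$ and on earlier contexts, but not on earlier actions or rewards. Equivalently, the whole stream $X=(X_t)_{t\ge1}$ is drawn first, and then $A_t\sim h_t(\cdot\mid X_t)$ and $R_t\sim P_t(\cdot\mid A_t,X_1^t)$ are drawn in turn.

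Write $\rho:=\pi_1-\pi_2$ and define
$$d_t:=\sum_a\rho(a\mid X_t)\int y\,P_t(\mathrm dy\mid a,X_1^t),\qquad \delta_t:=\mathbb E(d_t\mid\mathcal H_{t-1}),\qquad \Delta_t:=\frac1t\sum_{i=1}^t\delta_i .$$
The *past lift* $\Delta_t$ is the target in [15, Section 3.3]. For $r\in(0,1]$, define the *future lift*
$$D_t:=\sum_{j\ge1}r(1-r)^{j-1}d_{t+j},\qquad\text{so that}\qquad D_{t-1}=rd_t+(1-r)D_t. \tag{1}$$
Suppose $\pi_1$ is deployed after round $t$ for an independent geometric number of rounds with mean $1/r$. Its expected total gain over $\pi_2$, given $X$, is $D_t/r$. This is also the gain of a permanent deployment with discount factor $1-r$.

A *gate* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ that may use independent randomness. We set $D_\infty:=0$. By exogeneity, deployment does not change the sequence $(d_t)$, so in proofs we let logging continue forever.

Our *running example* has no contexts and two actions, logged by a fair coin. The candidate plays action 1, whose reward is Bernoulli$(\frac{1+\delta}2)$. The incumbent plays action 0, whose reward is Bernoulli$(\frac{1-\delta}2)$.

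### 1.2 Desiderata for deployment under drift

Fix $\alpha\in(0,1)$. We want a gate with four properties.

1. **Safe for the future:** $\mathbb E D_\tau\ge-\alpha$ in every environment. We call such a gate *$\alpha$-safe*.
2. **Valid for the past:** $\mathbb P(\tau<\infty,\ \Delta_\tau\le0)\le\alpha$ in every environment.
3. **Agnostic to logging:** both guarantees hold for any predictable logging policies, with no bound on the importance weights.
4. **Fast:** if the environment happens to be stationary with positive lift, the gate opens as early as property 1 allows.

In a stationary environment, property 2 implies $\mathbb ED_\tau\ge-\alpha$. Safety asks for this consequence of type-I error control to survive drift.

**Why not use the existing gate?** In the running example with $\delta=1$, the pseudo-outcomes of [15, Section 3.3] all equal 1, so their test rejects at a deterministic time. If the two reward distributions are swapped immediately afterwards, then $D_\tau=-1$ although $\Delta_\tau=1$. Corollary 2 shows that the difficulty persists with noisy data.

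**Why an expectation rather than a probability?** Safety lets gains on some runs offset losses on others. One might instead require $\mathbb P(\tau<\infty,D_\tau<0)\le\alpha$. Switching the lift to $-1$ after round $t$ then forces $\mathbb P(\tau=t)\le\alpha$ for every $t$. The median delay would be at least $1/(2\alpha)$, however good the candidate is.

### 1.3 Outline and contributions

Section 2 characterizes safe gates when lifts are observed directly. In Section 3, Theorem 1 constructs gates with properties 1–3. In Section 4, Theorem 2 finds the optimal delay, including its leading constant, and shows that one such gate attains it on all stationary instances at once. Section 5 treats deployments of fixed length and lifts with a known bound.

### 1.4 Related work

The idea that randomized stopping can protect against an arbitrary future comes from Blackwell and Ferguson's solution of the Big Match [1]; see also Kohlberg [10]. That game corresponds to $r=1$ with observed lifts. Drucker [6] and Qiao and Valiant [12] predict future averages of arbitrary sequences over windows chosen by the predictor, and Brukhim et al. [3] extend this to bandit feedback. Forward-looking certificates under a known drift envelope appear in [13, Appendix B.9].

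On the statistical side, tests about running averages are developed in [4, 15]. Wang [14] finds the optimal delay for certifying improvement from stationary logs. Section 4 gives a detailed comparison.

### 1.5 Notation

We write $x_+$ and $x_-$ for positive and negative parts, $L:=\log(1/\alpha)$, and $\mathcal G_t:=\sigma(X)\vee\mathcal H_t$. A *stationary* environment $Q$ has iid contexts and a fixed reward kernel $Q(\cdot\mid x,a)$. Its lift is $\delta(Q)$, and $Q_h$ is the law of one round under a logging policy $h$.

Let $\kappa(x):=\sum_a\rho_+(a\mid x)\le1$. Lower bounds assume that $\kappa(x_0)=1$ for some context $x_0$, as holds for any two distinct deterministic policies. An environment can then produce $d_t=-1$ by serving $x_0$ and paying $y_0(x,a):=\mathbf 1\{\rho(a\mid x)<0\}$. If $\kappa$ has a smaller positive maximum, divide $\rho$ by that maximum throughout.

## 2 Warmup: Gates for observed lifts

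Suppose for now that $(d_t)$ is an arbitrary deterministic sequence in $[-1,1]$ that the gate observes. The gate is described by the probabilities $p_t:=\mathbb P(\tau=t)$, which depend only on $d_1,\dots,d_t$. Define
$$q_1:=0,\qquad q_{t+1}:=(1-r)q_t+rp_t,\qquad W_t:=\alpha+\sum_{i=1}^tq_id_i. \tag{2}$$
We may read $q_t$ as a stake on round $t$ and $W_t$ as the resulting wealth.

**Proposition 1 (Safe gates are capped bettors).** *We have $\sum_tp_tD_t\ge-\alpha$ for every sequence if and only if $q_{t+1}\le rW_t$ for every sequence and every $t$.*

The necessity argument also applies to gates that see only bandit data.

**Corollary 1.** *Every $\alpha$-safe gate satisfies $\mathbb P_P(\tau=t)\le\alpha\,(1+r\delta(P)_+)^t$ for every stationary environment $P$ and every $t$.*

Both proofs are in Appendix A.2. Proposition 1 suggests staking a constant fraction $\lambda\le r$ of the wealth. Substituting $q_{t+1}=\lambda W_t$ into (2) gives, for $t\ge 2$,
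$$p_t=W_{t-1}\,\lambda\,(1+\lambda d_t/r). \tag{3}$$
To use (3) with a bandit log, we must estimate its factors and keep the total deployment probability at most one.

## 3 Safe gates from contextual bandit data

Put $z(x,a,y):=\rho_+(a\mid x)\,y+\rho_-(a\mid x)(1-y)$ and
$$Z_t:=\frac{z(X_t,A_t,R_t)}{h_t(A_t\mid X_t)}\ge0,\qquad\theta_t:=Z_t-\kappa(X_t)\ge-1 .$$
This is the mirrored pseudo-outcome of [15, Section 3.1], with the mass shared by $\pi_1$ and $\pi_2$ cancelled.

A *bet* is a pair $(\lambda,g)$, where $\lambda\in[0,r]$ and $g=(g_t)$ is a predictable sequence of policies. Its payoff and wealth are
$$G_t:=\lambda Z_t+\bigl(1-\lambda\kappa(X_t)\bigr)\frac{g_t(A_t\mid X_t)}{h_t(A_t\mid X_t)},\qquad M_t:=\prod_{i=1}^tG_i. \tag{4}$$
Taking $g_t=h_t$ gives $G_t=1+\lambda\theta_t$. The other choices add a mean-zero control variate in $(X_t,A_t)$, as doubly robust pseudo-outcomes do. Summing over actions shows that
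$$\mathbb E(\theta_t\mid\mathcal G_{t-1})=d_t,\qquad\mathbb E(G_t\mid\mathcal G_{t-1})=1+\lambda d_t. \tag{5}$$

**Theorem 1 (A gate for both the future and the past).** *Let $\Pi$ be a prior on a measurable family of bets, and define*
$$H_t:=\frac{\alpha}{t(t+1)}\int M_{t-1}\,\lambda\Bigl(1+\frac{\lambda\theta_t}{r}\Bigr)\,\mathrm d\Pi. \tag{6}$$
*If the gate is still closed after round $t$, open it with probability $\eta_t:=H_t\wedge1$. Then, for every environment, all predictable logging policies, and every $\mathcal H$-stopping time $T\le\infty$,*
$$\mathbb E\bigl(D_\tau\mathbf 1\{\tau\le T\}\mid X\bigr)\ge-\alpha\qquad\text{and}\qquad\mathbb P(\tau<\infty,\ \Delta_\tau\le0)\le\alpha .$$

The proof is in Appendix A.3. Taking $T=\infty$ gives safety. Other choices of $T$ let the practitioner abandon the experiment at a data-dependent time.

**Remark 1 (Where exogeneity enters).** A bet with a control variate can lose more than a fraction $r$ of its wealth in one round, which the stakes in (2) cannot do. Safety survives because the entire future $(D_t)$ is nonrandom given $X$, so the accounting behind (3) is needed only in conditional expectation. In [15], exogeneity serves to interpret the estimand. Here it drives the proof.

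### 3.1 A closed-form boundary

Although the gate is randomized, it is certain to open once the evidence is strong enough.

**Proposition 2 (A Bernstein boundary with scale $1/r$).** *Take $g_t=h_t$ and $\lambda$ uniform on $[0,r]$. Let $S_t:=\sum_{i\le t}\theta_i$, $V_t:=\sum_{i\le t}\theta_i^2$, and $\ell_t:=\log\frac{17(t+1)^4}{\alpha r}$. On every data sequence,*
$$S_t\ge\sqrt{2V_t\ell_t}+\ell_t/r\quad\Longrightarrow\quad\tau\le t .$$

The proof is in Appendix A.4. The length of the commitment appears where the range of the observations appears in Bernstein's inequality.

## 4 The optimal deployment delay

Fix a logging policy $h$ and a stationary environment $Q$ with $\delta(Q)>0$. Define
$$\Gamma_r(Q):=\sup_{0\le\lambda\le r,\ g}\ \mathbb E_Q\log G_1, \tag{7}$$
where $g$ ranges over all policies.

One prior will serve for all $Q$ and $h$. Let $\mathcal D$ be the countable set of rational-valued simple policies built from a countable algebra that generates the context $\sigma$-field. Under any context law, every policy is an almost-everywhere limit of members of $\mathcal D$. Let $\Pi^\star$ give positive mass to every bet with rational $\lambda\in(0,r)$ and $g_t=uh_t+(1-u)g'$, where $u\in(0,1)$ is rational and $g'\in\mathcal D$.

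**Theorem 2 (The exact cost of certifying the future).** *We have $0<\Gamma_r(Q)\le\log|\mathcal A|$ and*
$$\Gamma_r(Q)=\min_{P\text{ stationary}}\Bigl\{\mathrm{KL}(Q_h\,\|\,P_h)+\log\bigl(1+r\delta(P)_+\bigr)\Bigr\}. \tag{8}$$
*Moreover, the following hold as $\alpha\to0$.*

*(a) Any $\alpha$-safe gates $\tau_\alpha$, even ones designed for $Q$, satisfy $\mathbb P_Q\bigl(\tau_\alpha\le(1-\varepsilon)L/\Gamma_r(Q)\bigr)\to0$ for every $\varepsilon>0$.*

*(b) The gate of Theorem 1 with prior $\Pi^\star$ satisfies $\tau_\alpha/L\to1/\Gamma_r(Q)$ in probability and in mean.*

The proof is in Appendix A.5. It assumes no bounds or moment conditions on the importance weights.

The two terms in (8) correspond to two reasons for waiting. The data might really come from a less favorable environment $P$. Even if $P$ has positive lift, Corollary 1 limits how quickly the deployment probability may grow under it.

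**Corollary 2 (When the future is free).** *Let $\lambda^\star$ be the smallest optimal $\lambda$ in (7) for $r=1$, the Kelly bet.*

*(i) $\Gamma_1(Q)=\min\{\mathrm{KL}(Q_h\|P_h):\delta(P)\le0\}$, the usual exponent for testing under stationarity.*

*(ii) $\Gamma_r(Q)=\Gamma_1(Q)$ if and only if $r\ge\lambda^\star$. As $r\to0$, $\Gamma_r(Q)\sim r\delta(Q)$.*

*(iii) Any gates with $\tau_\alpha/L\to1/\Gamma_1(Q)$ in $Q$-probability have worst-case harm, over all environments, of*
$$\sup_P\,(-\mathbb E_PD_{\tau_\alpha})\ge\alpha^{\Gamma_r(Q)/\Gamma_1(Q)+o(1)}.$$

Thus, when $r<\lambda^\star$, every optimal stationary test fails to be safe by a polynomial factor in $1/\alpha$.

In the running example, $\theta_t=\pm1$ is independent of $A_t$, so $g=h$ is optimal by Jensen's inequality. Hence
$$\Gamma_r=\tfrac{1+\delta}2\log(1+\lambda)+\tfrac{1-\delta}2\log(1-\lambda),\qquad\lambda=r\wedge\delta .$$
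For $\delta=0.1$, the optimal delay is about $200L$ for any mean commitment up to 10 rounds. It is about $266L$ for 20 rounds and $1053L$ for 100 rounds.

**Comparison with prior work.**

- **KMR21 & WWRKM22** [9, 15] certify a constant lift and the past lift, respectively. Theorem 1 keeps the second guarantee, under the same exogeneity assumption, and adds safety.
- **W26** [14] obtains the exponent $\Gamma_1$ and its dual for iid episodes on finite trees, including multi-step episodes. It also identifies control variates as fair bets on logged actions, as in (4). The cap $r$ and the second term of (8) are new here.
- **BF68** [1] observes the sequence without noise and commits for one round.
- **BCC26** [3] must commit to an arm within a budget of $n$ rounds, over a window of its own choosing. Its error is $O(1/\sqrt{\log n})$, and $\Omega(1/\log n)$ is unavoidable. Our gate may decline to deploy, and its delay on favorable instances is logarithmic in $1/\alpha$.

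| | KMR21 | WWRKM22 | W26 | BF68 | BCC26 | Thms. 1–2 |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Contextual logs | ✓ | ✓ | ✓ | | | ✓ |
| Arbitrary drift | | ✓ | | ✓ | ✓ | ✓ |
| Future guarantee under drift | | | | ✓ | ✓ | ✓ |
| Instance-optimal delay | | | ✓ | | | ✓ |

## 5 Deployments of fixed length

Now replace $D_t$ by $D_t^{[m]}:=\frac1m\sum_{j=1}^md_{t+j}$ in the definition of safety. Let $\Gamma^{[m]}(Q)$ be the supremum of those $\gamma>0$ for which some $\alpha$-safe gates satisfy $\mathbb P_Q(\tau_\alpha\le L/\gamma)\to1$.

Let $\mu(x,a)$ be the mean reward under $Q$. The efficient doubly robust pseudo-outcome and its variance are
$$\phi(x,a,y):=\sum_{a'}\rho(a'\mid x)\mu(x,a')+\frac{\rho(a\mid x)}{h(a\mid x)}\bigl(y-\mu(x,a)\bigr),\qquad\sigma^2:=\mathrm{Var}_Q(\phi).$$

**Theorem 3 (Fixed windows).** *Write $\delta=\delta(Q)>0$.*

*(a) For every $m$, $\Gamma^{[m]}(Q)\le\Gamma_{2/(m+1)}(Q)$.*

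*(b) Consider a sequence of instances with $\delta\to0$ and $m\to\infty$, along which $|\rho|/h$ is uniformly bounded and $\sigma^2$ is bounded away from zero. Then*
$$\Gamma^{[m]}(Q)\sim\Gamma_{2/(m+1)}(Q)\sim\bar\lambda\delta-\frac{\bar\lambda^2\sigma^2}2,\qquad\bar\lambda:=\frac2m\wedge\frac\delta{\sigma^2}.$$

The proof is in Appendix A.6. In this limit, windows of up to $2\sigma^2/\delta$ rounds are free. The gate used for (b) is safe in every environment, but unlike that of Theorem 2 it is tuned to $Q$.

### 5.1 Lifts with a known bound

Long commitments are expensive because the lift may fall to $-1$. When lifts are known to be small, a simpler gate protects each of many future rounds.

**Proposition 3 (All lags at once).** *Suppose $|d_t|\le B$ for all $t$. Choose $\lambda\in(0,1]$ with $\lambda Bm<1/2$, and open the gate after round $t$ with probability $\eta_t$, where*
$$\eta_1:=\alpha\lambda/2,\qquad\eta_{t+1}:=\bigl[(1-4\lambda^2B^2m)(1+\lambda\theta_t)\,\eta_t\bigr]\wedge1 .$$
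*Then $\mathbb E(d_{\tau+j}\mathbf 1\{\tau<\infty\})\ge-\alpha$ for each $j=1,\dots,m$.*

*Suppose also that $h$ is fixed and $Q$ is stationary, with $v:=\mathbb E_Q\theta_1^2<\infty$ and $0<\delta\le B\wedge v$. Then $\lambda=\delta/(2v+16B^2m)$ gives $\mathbb E_Q\tau\le(4+o(1))(v+8B^2m)L/\delta^2$.*

The proof is in Appendix A.7. When $B$ is of order $\delta$, windows of order $v/\delta^2$ leave the delay at the usual order $vL/\delta^2$.

## 6 Summary & extensions

Under arbitrary exogenous drift, a randomized gate can certify its own expected future lift while remaining a valid test about the past. Its optimal delay is that of Kelly betting with the bet capped at the discount rate.

**Design-based experiments.** Theorem 1 allows deterministic contexts and degenerate reward kernels. It therefore holds for every fixed table of potential outcomes, with randomness coming only from the assignments and the gate.

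**Discounting from time zero.** Averaging Theorem 1 over deterministic $T$ gives $\mathbb E(c_\tau D_\tau)\ge-\alpha$ for every nonincreasing sequence $c_t\in[0,1]$.

We have not determined $\Gamma^{[m]}$ outside the weak-signal limit, or the sharp constant under a known bound $B$. It also remains to optimize the logging policy together with the gate.

## A Proofs of the main results

We use two known facts. First, the inequality in the proof of [7, Proposition 4.1] implies that
$$\log(1+\lambda x)\ge\lambda x-\frac{\lambda^2x^2}{2(1-\lambda)}\qquad\text{for }x\ge-1,\ 0\le\lambda<1. \tag{9}$$
Second, let $N_b$ be the first passage time above $b$ of a random walk with finite mean step $\gamma>0$. The *renewal theorem* [8, Chapter 3] states that $N_b/b\to1/\gamma$ almost surely and in mean as $b\to\infty$.

### A.1 A technical lemma

The argument below adapts the first-order characterization of log-optimal e-variables [11, 14] to capped bets.

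**Lemma 1.** *The supremum in (7) lies in $[0,\log|\mathcal A|]$ and is attained by a payoff $G^\star$ with $\log G^\star$ integrable. There are a stationary environment $P$ and a constant $0<C\le1/(1+r\delta(P)_+)$ such that*
$$\mathbb E_Q(f/G^\star)\le C\,\mathbb E_Pf \tag{10}$$
*for every nonnegative function $f$ of one round. Moreover, (8) holds.*

*Proof.* **Step 1: Existence.** Parametrize payoffs as $G=(\lambda z+c)/h$, where $c(x,a)\ge0$ and $\sum_ac(x,a)=1-\lambda\kappa(x)$. The pairs $(\lambda,c)$ form a bounded, closed, convex subset of the Hilbert space $\mathbb R\times L^2(Q_X)^{\mathcal A}$, where $Q_X$ is the context law. This set is weakly compact.

Since $z\le\kappa$, we have $\log G\le\log(1/h)$, whose mean is at most $\log|\mathcal A|$. By the reverse Fatou lemma along almost everywhere convergent subsequences, $\mathbb E_Q\log G$ is upper semicontinuous in norm. Being concave, it is also weakly upper semicontinuous, so it has a maximizer $G^\star$. The payoff $G\equiv1$ is allowed, so the maximum is nonnegative and $\log G^\star$ is integrable.

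**Step 2: The first-order condition.** Take any payoff $G$ and $0<u\le1/2$. The variable $u^{-1}\log(1+u(G/G^\star-1))$ is at least $-2\log2$, and it has nonpositive mean by optimality of $G^\star$. Letting $u\to0$, Fatou's lemma gives $\mathbb E_Q(G/G^\star)\le1$.

**Step 3: Constructing $P$.** Let $\nu_{x,a}(\mathrm dy):=Q(\mathrm dy\mid x,a)/G^\star(x,a,y)$, with total mass $|\nu_{x,a}|$, and put $s(x):=\max_a|\nu_{x,a}|$. Apply Step 2 with $g(\cdot\mid x)$ concentrated on a maximizing action. For every $\lambda\in[0,r]$, we obtain
$$\int\Bigl[\lambda\sum_a\int z\,\mathrm d\nu_{x,a}+(1-\lambda\kappa(x))s(x)\Bigr]Q_X(\mathrm dx)\le1. \tag{11}$$
In particular, $C:=\int s\,\mathrm dQ_X\in(0,1]$, and $0<s<\infty$ almost everywhere.

Let $P$ have context law $sQ_X/C$. Let its reward kernel be $\nu_{x,a}/s(x)$, with the missing mass placed at $y_0(x,a)$. Then (10) holds by construction. Since $z(x,a,y_0(x,a))=0$, the left side of (11) equals $C(1+\lambda\delta(P))$. Taking $\lambda\in\{0,r\}$ gives the bound on $C$.

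**Step 4: Duality.** By (10), $\mathrm dQ_h/\mathrm dP_h\le CG^\star$. So for this $P$, the expression in (8) is at most $\Gamma_r$. Conversely, for any stationary $P'$ and any bet, Jensen's inequality gives
$$\mathbb E_Q\log G\le\mathrm{KL}(Q_h\|P'_h)+\log\mathbb E_{P'}G,$$
and $\mathbb E_{P'}G=1+\lambda\delta(P')\le1+r\delta(P')_+$. ∎

### A.2 Proofs of Proposition 1 and Corollary 1

Induction on $t$, using (1) and (2), gives
$$\alpha+\sum_{s=1}^tp_sD_s=W_t+q_{t+1}D_t/r. \tag{12}$$
If $q_{t+1}\le rW_t$, the right side is nonnegative because $D_t\ge-1$. Letting $t\to\infty$ proves sufficiency.

For necessity, continue $d_1,\dots,d_t$ with $-1$ forever. This leaves $p_1,\dots,p_t$ unchanged and makes $D_s=-1$ for all $s\ge t$. Deployments after $t$ contribute nonpositively, so safety forces the left side of (12) to be nonnegative. Hence $q_{t+1}\le rW_t$.

For Corollary 1, let $p_s:=\mathbb P_P(\tau=s)$. Consider the environment that follows $P$ through round $t$ and has lift $-1$ afterwards. There, $D_s$ depends only on contexts after round $s$, so it is independent of $\{\tau=s\}$. Its mean is the future lift of the deterministic sequence $(\delta(P),\dots,\delta(P),-1,-1,\dots)$.

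The necessity argument therefore gives $0\le q_{t+1}\le rW_t$ for all $t$, with $d_i$ replaced by $\delta(P)$ in (2). It follows that $W_{t+1}\le(1+r\delta(P)_+)W_t$, and so
$$p_t\le q_{t+1}/r\le W_t\le\alpha(1+r\delta(P)_+)^t. \qquad∎$$

### A.3 Proof of Theorem 1

The first three steps prove safety, and the fourth proves validity for the past. Put
$$\omega_t:=\frac\alpha{t(t+1)},\qquad K_t:=1+\frac{\lambda D_t}r\in[0,2],\qquad Y_t:=\int M_tK_t\,\mathrm d\Pi\ge0 .$$
By exogeneity, $D_t$ and $K_t$ are $\mathcal G_0$-measurable. All variables below are integrable because $\mathbb E(M_t\mid X)\le2^t$.

**Step 1: A one-round identity.** The recursion in (1) gives
$$(1+\lambda d_t)K_t-K_{t-1}=\lambda(1+\lambda d_t/r)D_t .$$
Multiply by $\omega_tM_{t-1}$, integrate over $\Pi$, and use (5). This yields
$$\mathbb E(H_tD_t-\omega_tY_t\mid\mathcal G_{t-1})=-\omega_tY_{t-1}. \tag{13}$$

**Step 2: Truncating $H_t$ at one.** We claim that $J_t:=\eta_tD_t-(1-\eta_t)\omega_tY_t$ satisfies
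$$\mathbb E(J_t\mid\mathcal G_{t-1})\ge-\omega_tY_{t-1}. \tag{14}$$
Define the $\mathcal G_{t-1}$-measurable variable $b_t:=\omega_t\int M_{t-1}\lambda(1-\lambda\kappa(X_t)/r)\,\mathrm d\Pi$. Since $0\le\lambda Z_t\le G_t$,
$$0\le H_t-b_t\le\omega_t\int M_t\frac\lambda r\,\mathrm d\Pi. \tag{15}$$
On the $\mathcal G_{t-1}$-measurable event $\{D_t>0,\ b_t\ge1\}$, we have $\eta_t=1$ and $J_t=D_t>0$, so (14) holds there. Off that event, (14) follows from (13) once we show that $J_t\ge H_tD_t-\omega_tY_t$. There are three cases.

- If $H_t\le1$, the difference between the two sides is $\eta_t\omega_tY_t\ge0$.
- If $H_t>1$ and $D_t\le0$, then $J_t=D_t\ge H_tD_t$.
- If $H_t>1$, $D_t>0$ and $b_t<1$, then $J_t=D_t$, and (15) gives $(H_t-1)D_t\le\omega_t\int M_t(\lambda D_t/r)\,\mathrm d\Pi\le\omega_tY_t$.

**Step 3: Telescoping.** Let $a_t:=\mathbf 1\{T\ge t\}\prod_{i<t}(1-\eta_i)$. This is predictable, and $a_{t+1}\omega_{t+1}\le a_t(1-\eta_t)\omega_t$. By (14),
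$$\mathbb E(D_t\mathbf 1\{\tau=t\le T\}\mid X)=\mathbb E(a_t\eta_tD_t\mid X)\ge\mathbb E(a_{t+1}\omega_{t+1}Y_t-a_t\omega_tY_{t-1}\mid X).$$
The sum over $t\le n$ is therefore at least $-\omega_1Y_0\ge-\alpha$. Bounded convergence as $n\to\infty$ proves the first claim.

**Step 4: Validity for the past.** By (5) and $1+x\le e^x$, the process $M_te^{-\lambda t\Delta_t}$ is a nonnegative $\mathcal H$-supermartingale starting at one. Also,
$$\lambda(1+\lambda\delta_t/r)\le r+\lambda\delta_t\le e^{\lambda\delta_t}.$$
The event $\{\Delta_t\le0\}$ lies in $\mathcal H_{t-1}$, and on it $\delta_t\le-(t-1)\Delta_{t-1}$. Hence
$$\mathbb P(\tau=t,\Delta_t\le0)\le\mathbb E(H_t\mathbf 1\{\Delta_t\le0\})\le\omega_t\int\mathbb E\bigl(M_{t-1}e^{-\lambda(t-1)\Delta_{t-1}}\bigr)\,\mathrm d\Pi\le\omega_t .$$
Since $\sum_t\omega_t=\alpha$, the proof is complete. ∎

### A.4 Proof of Proposition 2

For $\theta\ge-1$ and $0\le\lambda\le r$,
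$$1+\lambda\theta/r-(1-\lambda/r)(1+\lambda\theta)=(\lambda/r)\bigl(1+(1-r+\lambda)\theta\bigr)\ge0 .$$
Thus $H_t\ge\omega_t\int fM_t\,\mathrm d\Pi$, where $f(\lambda):=\lambda(1-\lambda/r)$ is concave and nonnegative with $\int f\,\mathrm d\Pi=r/6$.

We use the shrinkage argument for universal portfolios [2, 5]. Fix $\lambda_0\in[0,r]$, put $u:=1/(t+1)$, and restrict the integral to $\lambda=(1-u)\lambda_0+u\lambda'$ with $\lambda'\in[0,r]$. On this range, $f(\lambda)\ge uf(\lambda')$ and $M_t(\lambda)\ge(1-u)^tM_t(\lambda_0)\ge M_t(\lambda_0)/e$. Since $\mathrm d\lambda=u\,\mathrm d\lambda'$,
$$H_t\ge\frac{\omega_tu^2r}{6e}M_t(\lambda_0)\ge e^{-\ell_t}M_t(\lambda_0).$$
If the boundary is crossed, then $V_t>0$. Choose $\lambda_0:=(1/r+\sqrt{V_t/(2\ell_t)})^{-1}<r$, for which $\lambda_0/(1-\lambda_0)\le\sqrt{2\ell_t/V_t}$. By (9),
$$\log M_t(\lambda_0)\ge\lambda_0\bigl(S_t-\sqrt{V_t\ell_t/2}\bigr)\ge\ell_t .$$
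Hence $\eta_t=1$. ∎

### A.5 Proofs of Theorem 2 and Corollary 2

Lemma 1 gives (8) and the upper bound on $\Gamma_r$. By monotone convergence,
$$\lambda^{-1}\mathbb E_Q\log(1+\lambda\theta_1)\to\delta(Q)\qquad\text{as }\lambda\downarrow0, \tag{16}$$
so $\Gamma_r>0$.

**Step 1: The lower bound on the delay.** Take $G^\star$, $P$ and $C$ from Lemma 1, and let $M_t^\star$ be the wealth of $G^\star$. The conditional probability of $\{\tau=t\}$ given the data is a nonnegative function of the first $t$ rounds, the same in every environment. The $t$-fold product of (10), followed by Corollary 1, gives
$$\mathbb E_Q\bigl(\mathbf 1\{\tau=t\}/M_t^\star\bigr)\le C^t\,\mathbb P_P(\tau=t)\le\alpha. \tag{17}$$
Therefore, for any $n$ and any $k>0$,
$$\mathbb P_Q(\tau\le n)\le nk\alpha+\mathbb P_Q\Bigl(\max_{t\le n}M_t^\star>k\Bigr).$$
For $\varepsilon\in(0,1)$, take $n=\lfloor(1-\varepsilon)L/\Gamma_r\rfloor$ and $k=e^{(1-\varepsilon/2)L}$. The first term is $n\alpha^{\varepsilon/2}\to0$. The second vanishes because the strong law gives $n^{-1}\max_{t\le n}\log M_t^\star\to\Gamma_r$. This proves (a).

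**Step 2: Atoms of $\Pi^\star$ approach the optimal growth.** For rational $u\in(0,1)$, the payoff $(1-u)G^\star+u$ has expected logarithm at least $\Gamma_r+\log(1-u)$. It comes from a bet with $\lambda<r$ and $g\ge uh$, so $g=uh+(1-u)g'$ for some policy $g'$.

Approximate $\lambda$ by rationals $\lambda_n\in(0,r)$, and approximate $g'$ almost everywhere by members of $\mathcal D$. The resulting payoffs converge almost surely. They are at least $(1-\lambda_n)u$, which stays away from zero. Fatou's lemma, followed by $u\to0$, shows that the supremum of $\mathbb E_Q\log G_1$ over these atoms is $\Gamma_r$.

**Step 3: The upper bound on the delay.** Fix $0<\varepsilon<\Gamma_r/2$ and such an atom, of prior mass $w$, with $\mathbb E_Q\log G_1\ge\Gamma_r-\varepsilon$. Since $\theta_{t+1}\ge-1$, we have $H_{t+1}\ge\omega_{t+1}w\lambda(1-\lambda/r)M_t$. So for a constant $c$ independent of $t$ and $\alpha$,
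$$\log H_{t+1}\ge\sum_{i=1}^t(\log G_i-\varepsilon)-L-c .$$
Thus $\tau-1$ is at most the first passage time above $L+c$ of a random walk with mean step at least $\Gamma_r-2\varepsilon$. The renewal theorem and part (a) give (b) on letting $\varepsilon\to0$. ∎

*Proof of Corollary 2.* (i) Let $P$ attain (8) for $r=1$, and put $\delta':=\delta(P)_+$. Let $P^-$ be stationary with lift $-1$. The law $P'_h:=(P_h+\delta'P_h^-)/(1+\delta')$ comes from a stationary environment with nonpositive lift, and
$$\mathrm{KL}(Q_h\|P'_h)\le\mathrm{KL}(Q_h\|P_h)+\log(1+\delta')=\Gamma_1 .$$
The reverse inequality is immediate from (8).

(ii) The maximizers in Lemma 1 form a weakly compact set, so $\lambda^\star$ exists. The first claim follows because (7) is attained. The second follows from (16) and from (8) with $P=Q$.

(iii) Otherwise the gates would be $\alpha^c$-safe along a subsequence, for some $c>\Gamma_r/\Gamma_1$. Theorem 2(a) would then force a delay of at least $(c-o(1))L/\Gamma_r$, contradicting the assumed delay. ∎

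### A.6 Proof of Theorem 3

Throughout, $r:=2/(m+1)$.

**Step 1: Part (a).** Take $G^\star$, $P$ and $C$ from Lemma 1. Put $\delta':=\delta(P)_+$ and $F_t:=\mathbb P_P(\tau\le t)$, with $F_t=0$ for $t\le0$. In the switching environment of Appendix A.2, deployments up to time $t$ contribute $(1+\delta(P))\frac1m\sum_{j=1}^mF_{t-j}-F_t$ in expectation. Later deployments contribute nonpositively. Safety therefore gives
$$F_t\le\alpha+\frac{1+\delta'}m\sum_{j=1}^mF_{t-j}. \tag{18}$$
For $s\in(0,1)$, we have
$$\frac1m\sum_{j=1}^ms^j\le\frac{rs}{1-(1-r)s}.$$
Indeed, clearing denominators turns this into $2\sum_{j=1}^{m-1}s^j\le(m-1)(1+s^m)$, which follows from $s^j+s^{m-j}\le1+s^m$.

Fix $\varepsilon>0$ and let $1/s:=e^\varepsilon(1+r\delta')$. Then $\beta:=\frac{1+\delta'}m\sum_{j=1}^ms^j<1$, and induction in (18) gives $F_t\le\alpha s^{-t}/(1-\beta)$. So (17) holds with $e^{\varepsilon t}M_t^\star$ in place of $M_t^\star$ and $\alpha/(1-\beta)$ as the final bound. The rest of that step yields $\Gamma^{[m]}\le\Gamma_r+\varepsilon$.

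**Step 2: An upper bound on $\Gamma_r$.** Along the sequence, $|\phi|\le b$ for a constant $b$, and $\bar\lambda\to0$. Write $\phi_t:=\phi(X_t,A_t,R_t)$. In every environment, $\mathbb E(\phi_t\mid\mathcal G_{t-1})=d_t$.

Define $\mathrm dP_h:=(1-\bar\lambda(\phi-\delta))\,\mathrm dQ_h$. This density is eventually positive, and its conditional mean given $(x,a)$ does not depend on $a$. Hence $P_h$ comes from a stationary environment. Its lift is $\mathbb E_P\phi=\delta-\bar\lambda\sigma^2\ge0$, and Taylor expansion gives $\mathrm{KL}(Q_h\|P_h)=(1+o(1))\bar\lambda^2\sigma^2/2$.

Either $\bar\lambda=2/m$ or this lift is zero, so $\log(1+r\delta(P))\le\bar\lambda(\delta-\bar\lambda\sigma^2)$. By (8) and $\bar\lambda\sigma^2\le\delta$,
$$\Gamma_r\le(1+o(1))(\bar\lambda\delta-\bar\lambda^2\sigma^2/2).$$

**Step 3: A safe gate built from blocks.** Fix $\varepsilon\in(0,1)$ and a positive integer $K$. Put $\lambda:=(1-\varepsilon)\bar\lambda$ and $n:=Km$. Split time into blocks of $n+m$ rounds, numbered from 1 within each block. Define
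$$v_i:=\frac1m\#\{s\in\{1,\dots,n\}:s<i\le s+m\},\qquad\Sigma_j:=\lambda\sum_{i\le j}v_i\phi_i .$$
Then $0\le v_i\le1$ and $\sum_iv_i=n$. Let $N$ be the first $j\le n+m$ with $\Sigma_j<-\varepsilon/3$, or $\infty$ if there is none. Set
$$\xi:=\Sigma_{N\wedge(n+m)}-\tfrac{\lambda m}2\mathbf 1\{N<\infty\}.$$
Eventually $\lambda b\le\varepsilon/3$. Since also $\lambda m/2\le1-\varepsilon$, we have $1+\xi\ge\varepsilon/3$.

When $N<\infty$, the windows that start before $N$ put total weight at most $\frac1m\sum_{j<m}j\le m/2$ on rounds after $N$. Therefore
$$\sum_{s\le n,\ s<N}D_s^{[m]}\ge\sum_{i\le N\wedge(n+m)}v_id_i-\frac m2\mathbf 1\{N<\infty\}. \tag{19}$$
By optional stopping, $\lambda$ times the right side has the same conditional mean as $\xi$ at the start of the block.

Let $\xi_k$ be the value of $\xi$ in block $k$. Define $e_1:=(\alpha\lambda n)\wedge1$ and $e_{k+1}:=[e_k(1+\xi_k)]\wedge1$. At the start of block $k$, with probability $e_k$, draw $s$ uniformly from $\{1,\dots,n\}$ and deploy after round $s$ of the block provided $s<N$. Otherwise, do not deploy in this block.

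Let $a_k:=e_k/(\lambda n)$ if the gate is closed at the start of block $k$, and $a_k:=0$ otherwise. Then $a_1\le\alpha$ and $a_{k+1}\le a_k(1+\xi_k)$. By (19), block $k$ contributes at least $\mathbb E(a_k\xi_k)\ge\mathbb Ea_{k+1}-\mathbb Ea_k$ to $\mathbb ED_\tau^{[m]}$. Summing over $k$ proves safety.

**Step 4: The delay of this gate.** Under $Q$, the blocks are iid. Put $\Sigma:=\Sigma_{n+m}$ and $\zeta:=\lambda n\delta\le2K\delta\to0$. Since $\lambda^2n\sigma^2\le\zeta$, we have $\lambda^2nb^2=O(\zeta)$. Direct calculation and Hoeffding's maximal inequality give
$$\mathbb E\Sigma=\zeta,\qquad\mathbb E\Sigma^2\le\zeta^2+\lambda^2n\sigma^2,\qquad\mathbb E|\Sigma|^3=O(\zeta^{3/2}),$$
$$\mathbb P(N<\infty)\le e^{-\varepsilon^2/(18\lambda^2nb^2)}=o(\zeta).$$
Using $\log(1+x)\ge x-x^2/2-|x|^3$ for $x\ge-1/3$, and $x-x^2/2\le1/2$ for all $x$, we get
$$\log(1+\xi)\ge\Sigma-\Sigma^2/2-|\Sigma|^3-\bigl(\tfrac12+\log\tfrac3\varepsilon\bigr)\mathbf 1\{N<\infty\}.$$
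Hence $\chi:=\mathbb E\log(1+\xi)\ge(1-o(1))\,n(\lambda\delta-\lambda^2\sigma^2/2)>0$.

Fix an instance far enough along the sequence and let $\alpha\to0$. By the renewal theorem, $e_k$ first reaches one after $(1+o(1))L/\chi$ blocks. The remaining delay has a law that does not depend on $\alpha$. It is almost surely finite, because $e_k$ returns to one infinitely often and each return leads to deployment with probability at least $\mathbb P(N=\infty)>0$. Thus, by concavity in $\lambda$,
$$\Gamma^{[m]}\ge\frac\chi{n+m}\ge(1-o(1))\frac K{K+1}(1-\varepsilon)\Bigl(\bar\lambda\delta-\frac{\bar\lambda^2\sigma^2}2\Bigr).$$
Since $K$ and $\varepsilon$ were arbitrary, this matches the upper bound from Steps 1 and 2. ∎

### A.7 Proof of Proposition 3

Put $\gamma:=4\lambda^2B^2m<1$ and $p_t:=\eta_t\prod_{i<t}(1-\eta_i)$. Here $p_t$ is predictable, and $p_{t+1}\le(1-\gamma)(1+\lambda\theta_t)p_t$.

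Fix $j\le m$. The product $I_t:=\prod_{i=t}^{t+j-1}(1+\lambda d_i)$ is $\mathcal G_0$-measurable and lies in $[1-\lambda Bm,\ e^{\lambda Bm}]$. In particular, $I_t\le2$ and $|1/I_t-1|\le2\lambda Bm$. Since $1+\lambda d_{t+j}\ge1/2$,
$$(1-\gamma)(1+\lambda d_{t+j})\le1+\lambda d_{t+j}-2\lambda^2B^2m\le1+\lambda d_{t+j}/I_t .$$
Together with (5), this gives
$$\mathbb E(p_{t+1}I_{t+1}\mid\mathcal G_{t-1})\le(1-\gamma)(1+\lambda d_{t+j})\,p_tI_t\le p_tI_t+\lambda p_td_{t+j}.$$
Telescoping yields $\lambda\sum_t\mathbb E(p_td_{t+j})\ge-2\eta_1=-\alpha\lambda$, which is the first claim.

The stated choice of $\lambda$ satisfies $\lambda\le1/2$ and $\lambda Bm\le1/16$. By (9) and $\log(1-\gamma)\ge-2\gamma$, the random walk with steps $\log[(1-\gamma)(1+\lambda\theta_t)]$ has mean step at least
$$\lambda\delta-\lambda^2(v+8B^2m)=\frac{\delta^2}{4(v+8B^2m)}.$$
The gate opens at most one round after this walk exceeds $\log(2/(\alpha\lambda))$. The renewal theorem gives the second claim. ∎
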